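# Beating 1 − 1/e for Query Rewrites with Few Ads or Few Rewrites per Query

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the cardinality version of the query rewrite problem of Malekian, Chang, Kumar, and Wang. Every query receives at most $K$ rewrites, each rewrite serves a limited number of queries, and a query earns the benefit of the best $d$ ads that its rewrites reach. Malekian et al. proved an approximation ratio of $0.387$. Later techniques give $1-1/e\approx0.632$, which is the limit of polynomial-time approximation when $d$ and $K$ are unrestricted. We pass this limit by an absolute constant when either parameter is small. Our randomized algorithm has expected ratio $0.634$ and runs in time $2^{O(d)}\mathrm{poly}(n)$, or alternatively $n^{O(K)}$, where $n$ is the input length. Its main ingredient is a rounding of the configuration LP for arbitrary non-decreasing submodular benefits under a common cardinality bound.

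**Keywords**

Query rewriting, Submodular welfare, Configuration LP, Dependent rounding, Parameterized approximation

## 1. INTRODUCTION

A search advertising system often reaches its ads indirectly. It replaces the user's query by a few related keywords, called rewrites, and displays the best ads that bid on them. Serving time limits the number $K$ of rewrites per query, and screen space limits the number $d$ of ads. To keep the ads varied, each rewrite $w$ may serve at most $D(w)$ queries, so the queries compete for rewrites.

**Query rewriting.** Malekian, Chang, Kumar, and Wang [12] call the resulting allocation problem the *cardinality version*. Their main theorem gives the ratio $(e-1)/(2e-1)\approx0.387$ for a greedy algorithm. Continuous greedy and dependent rounding now give $1-1/e-o(1)$ (see Section 2). The problem contains maximum coverage, so any constant above $1-1/e$ is NP-hard to attain [6].

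That hardness requires both $d$ and $K$ to be large, whereas both are small in the application. The editorial experiment of [12], for example, has $K=5$ and $d=10$. To our knowledge, no constant above $1-1/e$ was known to be attainable for all fixed $d$, or for all fixed $K$.

**Our contributions.** We give a randomized algorithm whose expected benefit is at least $0.634$ times the optimum (Theorem 13). It satisfies all constraints exactly and runs in time $\min\{2^{O(d)},n^{O(K)}\}\cdot\mathrm{poly}(n)$. This is polynomial when $d=O(\log n)$ or $K=O(1)$. The margin over $1-1/e$ is small, but it does not shrink as $d$ and $K$ grow. As in [12], the bound $K$ is the same for all queries, and the proof uses this.

The new ingredient is a polynomial-time rounding that recovers $0.634$ of the value of the configuration LP, for any non-decreasing submodular benefits (Theorem 11). The restriction on $d$ or $K$ is needed only to solve the LP.

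We also record what a standard rounding of this LP gives in the same running time. If all capacities are at least $D_0$, the ratio is $1-D_0^{D_0}e^{-D_0}/D_0!$, which exceeds $0.729$ for $D_0\ge2$ (Theorem 14).

### 1.1 Why is the limit on rewrites an obstacle?

Without the limit $K$, the problem is a case of submodular welfare, where the configuration LP can be rounded beyond $1-1/e$ [8, 16]. Those roundings give a player parts of two sampled sets, which together may have more than $K$ elements.

Nor can the limit be absorbed into the benefit function, because the value of the best $K$-subset is not submodular. Take $K=2$, $d=4$, unit benefits, and rewrites reaching the ads $\{1,3\}$ and $\{1,4\}$. Adding either $\{1,2\}$ or $\{3,4\}$ gains nothing, but adding both gains one ad.

Our rounding starts from the LP marginals. A random sixth of the queries exchange their fractional shares for one sampled set. The other queries use the released shares to replace what they lost. Their new supply fits the limit $K$ in expectation, but any overflow must be discarded. We bound the overflow and charge it mostly to query–rewrite pairs with large marginals. On those pairs, rounding the marginals directly is already better than $1-1/e$. A mixture of the two roundings therefore gains on every pair.

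**Organization.** Section 2 reviews earlier work, and Section 3 defines the problem and its relaxation. Section 4 proves the main theorem. Section 5 treats large capacities, and Section 6 concludes. The Appendix gives an integrality gap.

## 2. RELATED WORK

**Query rewriting and two-sided capacities.** The cardinality version asks to maximize a submodular function over two partition matroids [12]. For general objectives of this kind, local search gives $1/2-\varepsilon$ [11]. The ratio $1-1/e-\varepsilon$ was recently obtained with the size of the whole solution as a parameter [19].

Our objective is a sum over queries, so bipartite pipage or dependent rounding [1, 9] loses nothing; see also Chekuri, Vondrák, and Zenklusen [4]. With continuous greedy [3], this gives $1-1/e-o(1)$. Xu [17] obtains $1-1/e$ for sums of coverage functions under two-sided capacities. We therefore take $1-1/e$ as the bound to beat.

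**Submodularity and configuration LPs.** Dobzinski and Schapira [5] and Feige [7] round the configuration LP with ratio $1-1/e$ for fractionally subadditive utilities. This class includes the value of the best $K$-subset, and the ratio is tight for the class. For submodular utilities without cardinality bounds, Feige and Vondrák [8] obtained $1-1/e+\varepsilon$ for a very small constant $\varepsilon$, and Wu and Liu [16] obtained $0.64443$. When $K\ge d$ the limit on rewrites is redundant, so the rounding of [16] applies and is better than ours. Our improvement concerns $K<d$.

Two ideas that we use appear in [8]: dividing the players into groups, and balancing one rounding against another that profits from large marginals. Lemma 4 adapts the Poisson clock argument of Calinescu et al. [3], and Lemma 12 uses color-coding [2, 14]. The exchange of shares and the analysis of its overflow (Lemmas 6–10) are, to our knowledge, new.

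## 3. FORMULATION

The input has queries $Q$, rewrites $W$, and ads $A$. Query $q$ has candidate rewrites $\Gamma(q)\subseteq W$, and rewrite $w$ reaches the ads $\Gamma(w)\subseteq A$. Showing ad $a$ for query $q$ has rational benefit $\beta_q(a)\ge0$.

**Notation.** For $S\subseteq W$, let $f_q(S)$ be the largest total $\beta_q$-benefit of at most $d$ ads in $\bigcup_{w\in S}\Gamma(w)$. We write $t_+=\max(t,0)$, and $\mathbf 1[\cdot]$ denotes an indicator.

**Cardinality version.** Choose sets $R_q\subseteq\Gamma(q)$ maximizing $\sum_q f_q(R_q)$ such that

(a) $|R_q|\le K$ for every $q$, and

(b) every $w$ belongs to at most $D(w)$ of the sets.

We may assume that $K$, $d$, and all $D(w)$ are positive integers, with $K\le|W|$ and $d\le|A|$.

**The relaxation.** The *configuration LP* chooses, for each $q$, a distribution $\mu_q$ on sets $S\subseteq\Gamma(q)$ with $|S|\le K$. With marginals $x_{qw}=\Pr_{S\sim\mu_q}[w\in S]$, it is
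$$\max\ \sum_q \mathsf E_{S\sim\mu_q}f_q(S)\qquad\text{subject to}\qquad \sum_q x_{qw}\le D(w)\quad(w\in W).$$
Its value is at least the optimum of the cardinality version. Let $W_q=\{w:x_{qw}>0\}$. Sums over pairs $(q,w)$ range over $w\in W_q$. Note that $\sum_w x_{qw}\le K$.

**Background.** The rounding uses only the following property, which $f_q$ has by [12, Theorem 3].

**Definition 1.** *A function $f:2^W\to\mathbb R$ with $f(\emptyset)=0$ is* non-decreasing and submodular *if $f(S\cup\{w\})-f(S)\ge f(T\cup\{w\})-f(T)\ge0$ whenever $S\subseteq T$.*

Fix an order on $W$. For $w\in S$, put
$$m_q(S,w)=f_q(\{w'\in S:w'\le w\})-f_q(\{w'\in S:w'<w\}).$$
By submodularity,
$$f_q(R)\ge\sum_{w\in R}m_q(S,w)\qquad(R\subseteq S),\tag{1}$$
with equality for $R=S$. Define
$$v_{qw}=\sum_{S\ni w}\mu_q(S)\,m_q(S,w)\ge0.$$
The value of the LP solution is then $\sum_{q,w}v_{qw}$.

For $y_q\in[0,1]^W$, let $F_q(y_q)$ be the expected value of $f_q$ on a set containing each $w$ independently with probability $y_{qw}$. Call $y\in[0,1]^{Q\times W}$ *feasible* if it is supported on candidate pairs, $\sum_w y_{qw}\le K$ for all $q$, and $\sum_q y_{qw}\le D(w)$ for all $w$. The next lemma is known [1, 4, 9], and we include its short proof.

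**Lemma 2.** *A feasible $y$ can be rounded in randomized polynomial time to sets satisfying (a) and (b), with expected benefit at least $\sum_qF_q(y_q)$.*

*Proof.* In the bipartite graph of fractional entries, take a simple cycle, or a maximal path if there is no cycle. Add $\epsilon$ and $-\epsilon$ alternately along it. The sums at interior vertices do not change. An end of the path has only one fractional entry, so its integer bound holds while that entry stays in $[0,1]$.

At each query at most two entries change, and if two change, they move in opposite directions. Since $F_q$ is multilinear with nonpositive mixed second derivatives, it is convex in $\epsilon$. Choose $\epsilon$ at random, with mean zero, from the two extreme values that keep the entries in $[0,1]$. The expected objective does not decrease, and another entry becomes integral. Repeat. □

## 4. ALGORITHMS FOR CARDINALITY VERSION

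In Sections 4.1 and 4.2 we round a given LP solution, listed by its support. Section 4.3 shows how to compute an optimal one.

We first reduce to unit capacities. Replace $w$ by $\min(D(w),|Q|)$ copies, consecutive in the order. Evaluate $f_q$ on a set of copies through the underlying rewrites, which preserves Definition 1. After sampling from $\mu_q$, replace each rewrite by a uniformly random copy. This divides $x_{qw}$ and $v_{qw}$ equally among the copies. An allocation of copies gives an allocation of rewrites with the same benefit. Hence, in Sections 4.1 and 4.2, we assume
$$D(w)=1,\qquad \sum_q x_{qw}\le1 .$$
We also put $\xi_{qw}=\min(x_{qw},1/2)$.

### 4.1 Warmup: Rounding the marginals

**Algorithm MARGINAL**

> Apply Lemma 2 to $y=x$.

We analyze this algorithm in a form that also covers rescaled marginals. For $0<x\le1$ and $u\ge0$, let
$$h_x(u)=1-(1-xu)_+^{1/x}.$$

**Lemma 3.** *Let $0<\xi\le1/2$.*

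1. *If $\xi\le x\le1$, then $h_x\ge h_\xi$.*
2. *If $0\le u<2$, then $(1-\xi u)^{1/\xi}\le e^{-u}(1-\xi u^2/2)$.*
3. *The function $h_\xi$ is concave, and $h_\xi(u)/u$ is convex and non-increasing.*
4. *If $0\le b\le1$, then $h_\xi'(b)\le e^{-b}(1+\xi)$.*

*Proof.* For $xu<1$,
$$\frac{\ln(1-xu)}x=-u-\sum_{k\ge1}\frac{x^ku^{k+1}}{k+1}.$$
This is non-increasing in $x$, and $h_x(u)=1$ when $xu\ge1$. Part 1 follows.

For part 2, compare this series at $x=\xi$ term by term with
$$-u+\ln(1-\xi u^2/2)=-u-\sum_{k\ge1}\xi^ku^{k+1}\frac{(u/2)^{k-1}}{2k}.$$

The derivative $h_\xi'(u)=(1-\xi u)_+^{1/\xi-1}$ is non-increasing, and it is convex because the exponent is at least $1$. Since $h_\xi(u)/u=\int_0^1h_\xi'(tu)\,dt$, part 3 follows.

By part 2, $h_\xi'(b)\le e^{-b}(1-\xi b^2/2)/(1-\xi b)$. Part 4 now follows from
$$(1+\xi)(1-\xi b)-(1-\xi b^2/2)=\xi\,(1-b+b^2/2-\xi b)\ge0,$$
where we used $1-b+b^2/2\ge1/2\ge\xi b$. □

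**Lemma 4.** *Suppose $y_{qw}=x_{qw}u_{qw}\in[0,1]$ for $w\in W_q$, and $y_{qw}=0$ otherwise. Then*
$$F_q(y_q)\ge\sum_w v_{qw}\,h_{\xi_{qw}}(u_{qw}).$$

*Proof.* We drop the subscript $q$. By continuity, assume all $y_w<1$, and put $r_w=-\ln(1-y_w)/x_w$. For $t\ge0$, let $R_t$ contain each $w$ independently with probability $1-\exp(-x_w(r_w-t)_+)$. Put $V(t)=\mathsf E f(R_t)$ and $T_t=\{w:r_w>t\}$. Then $V(0)=F(y)$, and $V(t)=0$ for large $t$.

Let $S\sim\mu$ be independent of $R_t$. The function $V$ is continuous, and for all but finitely many $t$,
$$\begin{aligned}
-V'(t)&=\sum_{w\in T_t}x_w\,\mathsf E[f(R_t\cup\{w\})-f(R_t)]\\
&\ge \mathsf E f(R_t\cup(S\cap T_t))-V(t)\ \ge\ \sum_{w\in T_t}v_w-V(t).
\end{aligned}$$
The first inequality is submodularity. The second follows from monotonicity and (1). Thus $-(e^{-t}V(t))'\ge e^{-t}\sum_{w\in T_t}v_w$. Integrating over $t\ge0$ gives
$$F(y)\ge\sum_w v_w(1-e^{-r_w})=\sum_w v_wh_{x_w}(u_w).$$
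Now apply Lemma 3(1). □

**Corollary 5.** *Algorithm MARGINAL has expected benefit at least $\sum_{q,w}v_{qw}(0.6321+0.18\,\xi_{qw})$.*

*Proof.* Use Lemmas 2 and 4 with $u_{qw}=1$. By Lemma 3(2), $h_\xi(1)\ge1-1/e+\xi/(2e)$. □

### 4.2 The general rounding

The next algorithm gains on pairs with small marginals. Fix
$$\tau=1/6,\qquad s=e^\tau,\qquad b=19/20,$$
and define the priority of a pair by $\pi_{qw}=(1+\xi_{qw})v_{qw}/x_{qw}$. For each $q$, fix an ordering of $W_q$ by non-increasing priority before any random choices are made.

**Algorithm EARLY-LATE**

> 1. For each $q$, independently draw $S_q\sim\mu_q$ and a uniform time $t_q\in[0,1]$. Call $q$ *early* if $t_q\le\tau$, and *late* otherwise. Set $y\leftarrow0$, and $Y_w\leftarrow1$ for all $w$.
> 2. Process the early queries in order of time. For each $w\in S_q$, set $y_{qw}\leftarrow Y_w/(1+x_{qw})$ and $Y_w\leftarrow Y_w-y_{qw}$.
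> 3. For each $w$, set $U_w\leftarrow\prod_{r\text{ early}}(1+x_{rw}-\mathbf 1[w\in S_r])$.
> 4. For each late $q$, first set $u_{qw}\leftarrow\min(U_w,b)$ for all $w\in W_q$. Then, in priority order, raise each $u_{qw}$ as far as the conditions $u_{qw}\le U_w$ and $\sum_{w'}x_{qw'}u_{qw'}\le K$ allow. Set $y_{qw}\leftarrow x_{qw}u_{qw}$.
> 5. Apply Lemma 2 to $y$.

Here $Y_w$ is the unallocated part of $w$. A late query is offered the share $x_{qw}U_w$, and Step 4 trims the offers to fit the limit $K$.

**Lemma 6.** *The vector $y$ is feasible.*

*Proof.* An early query receives at most $|S_q|\le K$ in total. A late query starts Step 4 with at most $bK$ and never exceeds $K$.

Fix $w$, and let $z=\sum_{r\text{ early}}x_{rw}$. After Step 2, the early queries hold $1-Y_w$ of $w$, where
$$Y_w=\prod_{r\text{ early}}\Bigl(1-\frac{\mathbf 1[w\in S_r]}{1+x_{rw}}\Bigr)=\frac{U_w}{\prod_{r\text{ early}}(1+x_{rw})}\ge e^{-z}U_w .$$
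The late queries hold at most $(1-z)U_w\le e^{-z}U_w\le Y_w$. □

**Lemma 7.** *For every $q$,*
$$\mathsf E\bigl[F_q(y_q)\mathbf 1[q\text{ early}]\bigr]\ge(1-e^{-\tau})\sum_w v_{qw}(1-\xi_{qw}).$$

*Proof.* Condition on $S_q$ and on $t_q=t\le\tau$. By independence, the expected value of $Y_w$ just before $q$ is processed is
$$\prod_{r\ne q}\Bigl(1-\frac{t\,x_{rw}}{1+x_{rw}}\Bigr)\ge\prod_{r\ne q}\frac1{1+t\,x_{rw}}\ge e^{-t}.$$
By (1), $F_q(y_q)\ge\sum_{w\in S_q}y_{qw}m_q(S_q,w)$. Averaging over $S_q$ and integrating over $t\in[0,\tau]$ gives the lower bound $(1-e^{-\tau})\sum_w v_{qw}/(1+x_{qw})$. Finally, $1/(1+x)\ge1-\min(x,1/2)$ on $[0,1]$. □

For the next three lemmas, fix $q$ and condition on its being late. We drop the subscript $q$ from $x_{qw}$, $\xi_{qw}$, $v_{qw}$, $u_{qw}$, and $\pi_{qw}$. The following variance bound is where we use that all queries have the same limit $K$.

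**Lemma 8.** *For every $w$, $\mathsf E U_w=1$ and $\mathsf E U_w^2\le s$. For every fixed $T\subseteq W_q$,*
$$\mathrm{Var}\Bigl(\sum_{w\in T}x_wU_w\Bigr)\le(s-1)K\sum_{w\in T}x_w^2(1-x_w).$$

*Proof.* Number the other queries $1,\dots,N$, and put
$$M_{jw}=1+\mathbf 1[j\text{ early}]\,(x_{jw}-\mathbf 1[w\in S_j]).$$
Then $U_w=\prod_jM_{jw}$, and the vectors $(M_{jw})_w$ are independent for different $j$. We have $\mathsf E M_{jw}=1$ and
$$\mathsf E M_{jw}^2=1+\tau x_{jw}(1-x_{jw})\le1+\tau x_{jw}.$$
This proves the first two claims.

The sums $X_j=\sum_{w\in T}x_w\prod_{i\le j}M_{iw}$ form a martingale. Condition on the choices of queries $1,\dots,j-1$, and write $a_w=x_w\prod_{i<j}M_{iw}$. The conditional second moment of $X_j-X_{j-1}$ is
$$\tau\,\mathrm{Var}\Bigl(\sum_{w\in T\cap S_j}a_w\Bigr)\le\tau\,\mathsf E\Bigl[\Bigl(\sum_{w\in T\cap S_j}a_w\Bigr)^2\Bigr]\le\tau K\sum_{w\in T}x_{jw}a_w^2,$$
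by Cauchy–Schwarz and $|S_j|\le K$. Taking expectations and summing over $j$,
$$\mathrm{Var}(X_N)\le K\sum_{w\in T}x_w^2\sum_j\tau x_{jw}\prod_{i<j}(1+\tau x_{iw}).$$
The inner sum telescopes to $\prod_j(1+\tau x_{jw})-1$, which is at most $e^{\tau(1-x_w)}-1$. By convexity, this is at most $(s-1)(1-x_w)$. □

Next we bound what Step 4 discards.

**Lemma 9.** *Let $\ell_w=1/80+5(s-1)x_w(1-x_w)$. Then*
$$\sum_w v_w(1+\xi_w)\,\mathsf E[U_w-u_w]\le\sum_w v_w(1+\xi_w)\,\ell_w .$$

*Proof.* We have $v_w(1+\xi_w)=\pi_wx_w$. The vector $\pi$ is a nonnegative combination of indicators of prefixes of the priority order. It therefore suffices to show, for each nonempty prefix $T$, that
$$\mathsf E\sum_{w\in T}x_w(U_w-u_w)\le\sum_{w\in T}x_w\ell_w.\tag{2}$$
Put
$$m=\sum_{w\in T}x_w\le K,\qquad Z=\sum_{w\in T}x_wU_w-m,\qquad H=\frac{K-m}{20}.$$

Suppose $u_w<U_w$ for some $w\in T$. Then Step 4 reached the total $K$ before raising any entry outside $T$. Those entries contribute at most $b(K-m)$, so
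$$\sum_{w\in T}x_wu_w\ge K-b(K-m)=m+H.$$
If there is no such $w$, nothing in $T$ is discarded. In both cases,
$$\sum_{w\in T}x_w(U_w-u_w)\le(Z-H)_+.$$

Let $\nu=\frac{s-1}{m}\sum_{w\in T}x_w^2(1-x_w)$. By Lemma 8, $\mathsf EZ=0$ and $\mathsf EZ^2\le Km\nu$. As in Scarf's bound [15], Cauchy–Schwarz gives
$$\mathsf E(Z-H)_+=\frac{\mathsf E|Z-H|-H}2\le\frac{\sqrt{Km\nu+H^2}-H}2.\tag{3}$$

The right side of (2) equals $m\theta$, where $\theta=1/80+5\nu$. The arithmetic–geometric mean inequality gives $4\theta^2\ge\nu$, and clearly $\theta/5\ge\nu$. Hence
$$(2m\theta+H)^2-H^2=m\Bigl(4\theta^2m+\frac\theta5(K-m)\Bigr)\ge Km\nu.$$
So the right side of (3) is at most $m\theta$, which proves (2). □

**Lemma 10.** *We have $\mathsf E[F_q(y_q)\mid q\text{ late}]\ge\sum_w v_w(0.5818-0.175\,\xi_w)$.*

*Proof.* Fix $w$ and write $\xi=\xi_w$. Either $u_w=U_w$ or $b\le u_w\le U_w$. Parts 3 and 4 of Lemma 3 therefore give
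$$h_\xi(u_w)\ge h_\xi(U_w)-e^{-b}(1+\xi)(U_w-u_w).\tag{4}$$

Since $U_w\ge0$ and $\mathsf EU_w=1$, weighting each outcome by $U_w$ defines a probability measure. Under this measure the mean of $U_w$ is $\mathsf EU_w^2\le s$. Apply Jensen's inequality to the convex non-increasing function $h_\xi(u)/u$, and then Lemma 3(2):
$$\mathsf E\,h_\xi(U_w)\ge\frac{h_\xi(s)}s\ge\frac{1-e^{-s}}s+\frac{se^{-s}}2\,\xi\ge0.5867+0.1812\,\xi.\tag{5}$$
Here $s=1.18136\ldots$ and $e^{-s}=0.30686\ldots$.

We also have $x_w(1-x_w)\le\xi(1-\xi)$, $5(s-1)\le0.907$, and $e^{-b}\le0.3868$. Using $(1+\xi)(1-\xi)\le1$,
$$e^{-b}(1+\xi)\ell_w\le0.3868\,(0.0125+0.9195\,\xi)\le0.0049+0.3557\,\xi.\tag{6}$$

Multiply (4) by $v_w$, sum over $w$, and take expectations. By Lemmas 4 and 9,
$$\mathsf E[F_q(y_q)\mid q\text{ late}]\ge\sum_w v_w\bigl(\mathsf E\,h_{\xi_w}(U_w)-e^{-b}(1+\xi_w)\ell_w\bigr).$$
The claim follows from (5) and (6). □

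**Theorem 11.** *Let the $f_q$ be non-decreasing submodular functions given by value oracles. Given a feasible solution of the configuration LP, with the same bound $K$ for all queries, one can find in randomized polynomial time sets satisfying (a) and (b) whose expected benefit is at least $0.634$ times its value.*

*Proof.* A query is late with probability $5/6$, and $1-e^{-\tau}\ge0.1535$. By Lemmas 2, 6, 7, and 10, the expected benefit of EARLY-LATE is at least
$$\sum_{q,w}v_{qw}\Bigl(0.1535(1-\xi_{qw})+\frac56(0.5818-0.175\,\xi_{qw})\Bigr)\ge\sum_{q,w}v_{qw}(0.6383-0.3\,\xi_{qw}).$$
Run MARGINAL with probability $5/8$ and EARLY-LATE with probability $3/8$. By Corollary 5, the coefficient of each $v_{qw}$ in the resulting bound is
$$\frac58(0.6321+0.18\,\xi_{qw})+\frac38(0.6383-0.3\,\xi_{qw})=0.634425.$$
The numbers $x_{qw}$ and $v_{qw}$ are computed from the listed support. The times serve only to choose the early queries and a random order on them. All steps therefore take polynomial time. □

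### 4.3 Solving the relaxation

We return to the original capacities and to the benefit of the best $d$ ads.

**Lemma 12.** *An optimal solution of the configuration LP can be found in time $2^{O(d)}\mathrm{poly}(n)$, and also in time $n^{O(K)}$.*

*Proof.* The LP has $n^{O(K)}$ variables, which gives the second bound.

For the first, the dual has variables $\alpha_q$ and $p_w\ge0$, and constraints $\alpha_q+p(S)\ge f_q(S)$, where $p(S)=\sum_{w\in S}p_w$. The ellipsoid method finds an optimal primal solution of polynomial support with polynomially many calls to a dual separation oracle [10]. So it suffices to maximize $f_q(S)-p(S)$ over $S\subseteq\Gamma(q)$ with $|S|\le K$, given $p\ge0$.

By [14], one can construct in time $2^{O(d)}\mathrm{poly}(n)$ a family of colorings $\chi:A\to\{1,\dots,d\}$ such that every set of at most $d$ ads receives distinct colors under some member. For a coloring $\chi$, a rewrite $w\in\Gamma(q)$, and a set $J$ of colors, let
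$$g(w,J)=-p_w+\sum_{i\in J}\max\{\beta_q(a):a\in\Gamma(w),\ \chi(a)=i\},$$
where an empty maximum is $0$. For sets $I$ of colors, put $G_0(I)=0$ and
$$G_j(I)=\max\Bigl\{G_{j-1}(I),\ \max_{w\in\Gamma(q),\,J\subseteq I}\bigl(G_{j-1}(I\setminus J)+g(w,J)\bigr)\Bigr\}.$$
The value $G=G_K(\{1,\dots,d\})$ can be computed in time $3^d\mathrm{poly}(n)$.

Let $S$ be the set of rewrites used to attain $G$. Then $|S|\le K$. The ads counted have distinct colors, and using a rewrite twice only overpays its price. Hence $f_q(S)-p(S)\ge G$.

Conversely, take an optimal set $S^*$ and a coloring that gives distinct colors to the ads attaining $f_q(S^*)$. Assign each of these ads to one rewrite of $S^*$ that reaches it. This shows that $G\ge f_q(S^*)-p(S^*)$ for that coloring. The best set over all colorings is therefore optimal. □

**Theorem 13.** *The cardinality version has a randomized algorithm that runs in time $\min\{2^{O(d)},n^{O(K)}\}\cdot\mathrm{poly}(n)$, always satisfies (a) and (b), and has expected benefit at least $0.634$ times the optimum.*

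*Proof.* Apply Theorem 11 to the solution given by Lemma 12. □

Some restriction on the parameters is necessary. With one query, unit benefits, and $d=|A|$, the problem is maximum $K$-coverage. By Feige's theorem [6], a randomized polynomial-time algorithm with ratio $0.634$ for all $d$ and $K$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. Under randomized Gap-ETH, no constant ratio above $1-1/e$ is attainable even in time $\phi(K)\,n^{o(K)}$, for any function $\phi$ [13]. Under that hypothesis, the exponent $O(K)$ is optimal when $d$ is unrestricted.

## 5. ALGORITHMS FOR LARGE CAPACITIES

When no rewrite has capacity one, a standard rounding of the same LP does better. Its analysis is the correlation gap calculation for uniform matroids [18]. Let $\rho(k)=1-k^ke^{-k}/k!$. This function is increasing, with $\rho(2)>0.729$ and $\rho(k)\ge1-1/\sqrt{2\pi k}$.

**Algorithm SAMPLE-AND-KEEP**

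> Solve the configuration LP, and independently draw $S_q\sim\mu_q$ for each $q$.
> For each $w$, fix an order of the queries with $x_{qw}>0$ by non-increasing $v_{qw}/x_{qw}$.
> Give $w$ to the first $D(w)$ queries with $w\in S_q$, or to all of them if there are fewer.

**Theorem 14.** *If $D(w)\ge D_0$ for all $w$, where $D_0$ is a positive integer, then SAMPLE-AND-KEEP has expected ratio at least $\rho(D_0)$, within the running time of Theorem 13.*

*Proof.* Given $w\in S_q$, whether $q$ receives $w$ depends only on the other queries. By (1), the expected benefit is at least
$$\sum_{q,w}\frac{v_{qw}}{x_{qw}}\Pr[q\text{ receives }w].$$
Fix $w$, put $k=D(w)$, and take a prefix of its order whose marginals sum to $m\le k$. The prefix receives $w$ exactly $\min(N,k)$ times, where $N$ is a sum of independent Bernoulli variables with total mean $m$.

Let $P_m$ be Poisson with mean $m$. A Bernoulli variable is dominated in convex order by the Poisson variable of the same mean, so $\mathsf E\min(N,k)\ge\mathsf E\min(P_m,k)$. The latter is concave in $m$, since its derivative is $\Pr[P_m<k]$. It equals $0$ at $m=0$ and $k\rho(k)$ at $m=k$, so it is at least $m\rho(k)$.

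Combining the prefixes as in Lemma 9 shows that $w$ contributes at least $\rho(k)\sum_qv_{qw}$. Now sum over $w$. □

## 6. CONCLUSIONS

The cardinality version can be approximated beyond $1-1/e$, by an absolute constant, in polynomial time whenever $d=O(\log n)$ or $K=O(1)$. We have no reason to think that $0.634$ is the best constant. Two questions remain open here: the exact integrality gap of the configuration LP, and whether $1-1/e$ can be beaten when each query has its own limit $K_q$.

## APPENDIX

## A. AN INTEGRALITY GAP

For guarantees against the configuration LP that do not depend on $K$ and $d$, the loss of order $1/\sqrt{D_0}$ in Theorem 14 is unavoidable.

**Theorem 15.** *For every integer $k\ge1$, there is an instance with all capacities equal to $k$ whose optimum is at most $1-1/(8\sqrt k)$ times the LP value.*

*Proof.* Let $Q=\{1,\dots,2k\}$, $W=\{0,1\}^{2k}$, $\Gamma(q)=W$, $K=|W|/2$, and $d=K^2$. For each $q$ and each pair $w,w'$ with $w_q=0$ and $w'_q=1$, create an ad reached by exactly $w$ and $w'$. It has benefit $1/K^2$ for $q$ and $0$ for the other queries. If $R_q$ contains a fraction $\theta_{q,i}$ of the half-cube $\{w:w_q=i\}$, then
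$$f_q(R_q)=1-(1-\theta_{q,0})(1-\theta_{q,1}).$$
Letting every query choose each of its two half-cubes with probability $1/2$ is LP-feasible and has value $2k$.

In an integral solution, $\theta_{q,0}+\theta_{q,1}\le1$. Let $i_q$ index the larger fraction. The smaller one is at most $1/2$, so $1-f_q(R_q)\ge(1-\theta_{q,i_q})/2$. Summing over $q$,
$$2k-\sum_qf_q(R_q)\ge\frac{|\{(q,w):w_q=i_q,\ w\notin R_q\}|}{|W|}.$$
For a uniformly random $w$, the number $N$ of queries with $w_q=i_q$ is binomial with parameters $2k$ and $1/2$. At most $k$ of these queries receive $w$. The right side is therefore at least
$$\mathsf E(N-k)_+=\frac k2\binom{2k}k4^{-k}\ge\frac{\sqrt k}4.$$
Dividing by $2k$ proves the theorem. □
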